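# Exact Latency–Bandwidth Limits of Decentralized Quadratic Consensus Optimization at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order decentralized methods such as Consensus ALADIN must solve a consensus quadratic program accurately over links with latency and finite bandwidth. This paper determines how fast any protocol can do so at high precision. For strongly convex quadratic costs, the best number of correct bits after $T$ steps equals the value of an explicit linear program, up to an additive term independent of the bandwidths. Latencies are arbitrary, bandwidths may vary in time, and local computation is unrestricted. The result holds on every bidirectional tree with link budgets, and on every strongly connected digraph with per-agent budgets and free forwarding. A pipelined variant of Consensus ALADIN attains the bound. In dimension $n$, with $c$ bits per step, symmetric latencies and diameter $D$, the value at multiples $T$ of $D$ is
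$$\frac cn\Big[T-\frac{(n+3)D}{2}\Big(1-\big(\tfrac{n+1}{n+3}\big)^{T/D}\Big)\Big].$$
For large, unequal, constant bandwidths and $1\ll T\ll n$, we obtain a square-root law for the optimal time, with its exact constant. When forwarding is charged and budgets are equal, we determine the optimal time on every strongly connected digraph up to an absolute factor, at sufficiently high precision.

## I. Introduction

Decentralized optimization is used in control, estimation and learning when data cannot be collected in one place. Two properties of the network limit its speed: messages take time to travel, and links carry finitely many bits per step. Second-order methods need few exchanges but spend bandwidth on Hessians. First-order methods make the opposite choice.

Du, Wang, Johansson and Rikos [1] meet this conflict in Consensus ALADIN (C-ALADIN), their consensus version of the method of [2]. Each iteration ends with a consensus quadratic program (QP). Their decentralized variants replace the coordinator by finite-time quantized averaging over a digraph, and they report that the bilevel variant is very sensitive to how accurately this QP is solved. This raises a basic question: *given the latencies and bandwidths, how accurately can any protocol solve the consensus QP in $T$ steps?*

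### A. Literature Review

Finite-time quantized averaging has also been combined with momentum [3] and with linearized ADMM [4]. Quantized preconditioners and Newton steps appear in [5], and iterative refinement with truncated messages in [6].

On the converse side, Tsitsiklis and Luo [7] showed that $\Omega(n\log(1/\varepsilon))$ bits are needed. Multi-agent bounds appear in [6], [8], and bounds quadratic in $n$ for exact linear systems in [9]. These results count bits and do not describe the effect of latency. Lower bounds on the number of rounds [10], [11] restrict the form of the algorithm. Arjevani and Shamir [10] removed that restriction for one round and asked for unrestricted bounds with several rounds. Tyurin [12] studies stochastic optimization under bandwidth constraints.

To our knowledge, this literature does not determine the joint effect of latency and bandwidth on the consensus QP, or how a link should divide its bits between gradients and Hessians over time.

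### B. Main Contributions

All results concern strongly convex quadratic costs.

- **Exact characterization.** On trees with link budgets, and on digraphs with per-agent budgets and free forwarding, a linear program gives the optimal precision up to a bandwidth-independent term (Theorem 1). The converse covers all randomized protocols.
- **An optimal algorithm.** Pipelined C-ALADIN (Algorithm 1) realizes every feasible point of this program, up to a term of the same kind. It never waits for network-wide agreement.
- **The optimal convergence curve.** We solve the program in closed form for equal budgets on a class of networks that includes all those with symmetric latencies (Theorem 2).
- **A square-root law.** For large constant budgets and $1\ll T\ll n$, the optimal time is $(1+o(1))\sqrt{n(n+1)\chi\log(1/\varepsilon)}$, where $\chi$ is a maximum cycle ratio of latency to bandwidth (Theorem 3).
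- **Charged forwarding.** On every strongly connected digraph with $c$ transmitted bits per agent and step, the optimal time for $L$ correct bits is $\Theta(D+nL/c+n\sqrt{DL/c})$ when $L$ is sufficiently large (Theorem 4).

**Paper Organization.** Sections II and III give the notation and the problem. Section IV states the characterization and its converse, and Section V presents the algorithm. Section VI derives explicit laws, Section VII gives examples, and Section VIII concludes.

## II. Notation and Preliminaries

**Notation.** Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes absolute constants that may change between occurrences. Symmetric $n\times n$ matrices are identified with their $m=n(n+1)/2$ upper triangular entries. We write $\mathsf H$, $h$ and $\mathsf I$ for entropy, differential entropy and mutual information [13], and $\Delta k(t)=k(t)-k(t-1)$.

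**Graph Theory.** The network is a digraph on $N\ge2$ agents. Each edge has an integer latency $\delta\ge1$: a string sent at step $t$ can be used from step $t+\delta$ on. Let $d(i,j)$ be the smallest total latency of a path from $i$ to $j$, and let $D=\max d(i,j)$.

Let $\lambda\le D$ be the largest mean of $d(i_l,i_{l+1})$ over cyclic sequences of agents. This is the max-plus eigenvalue of the distance matrix [14]. It equals $D$ for symmetric distances and for directed rings with equal latencies.

**Quantization.** The $b$-bit quantizer on an interval of radius $\varrho$ clips its input to the interval, cuts the interval into $2^b$ equal cells, and returns the midpoint of the input's cell. If $v_0$ lies in the interval, the output $\hat v$ for input $v$ satisfies
$$|\hat v-v_0|\le|v-v_0|+\varrho2^{-b}.\tag{1}$$

## III. Problem Formulation

Agent $i$ holds $\theta_i=(A_i,a_i)$. Every agent must approximate the solution $z^*$ of the consensus QP
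$$\min_{x_i,z}\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t. }x_i=z,\qquad f_i(x)=\tfrac12x^\top A_ix-a_i^\top x.\tag{2}$$
We consider two bandwidth models, with prescribed nonnegative integer budgets at steps $t=1,2,\dots$

**P1 (digraph with source budgets).** At step $t$, agent $i$ composes a string of $c_i(t)$ bits. The string is forwarded automatically and reaches each agent $j$ at step $t+d(i,j)$.

**P2 (tree with link budgets).** The network is a tree with edges in both directions. At step $t$, the directed edge $e$ carries $c_e(t)$ bits, and nothing is forwarded for free. The two directions of a link may differ in latency and budget.

In a *protocol*, each string and each output is an arbitrary measurable function of the agent's data, the strings it has received, and a shared random seed. The protocol has *error* $\varepsilon$ at step $T$ if the outputs formed at that step satisfy $\mathbb E\|\hat z_j-z^*\|^2\le\varepsilon^2$ for every agent $j$ and every instance. Let $\varepsilon^*(T)$ be the infimum of these errors.

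### Operational Assumption

**Assumption 1.** *The digraph is strongly connected. The data satisfy $I\preceq A_i\preceq\kappa I$ and $\|a_i\|\le1$, where $\kappa>1$. The graph, latencies, budgets and $\kappa$ are known to all agents.*

This assumption is in force throughout. It implies $\|z^*\|\le1$. We put
$$\gamma=\log\frac{nN\kappa^2}{\kappa-1}.$$
We set $\ell=0$ in P1. In P2, $\ell$ is the largest number of edges on a simple path.

To treat both models together, we speak of *channels*. A channel $e$ has a sender $s_e$ and a source set $S_e$.

- In P1, the channels are the agents, with $s_i=i$ and $S_i=\{i\}$.
- In P2, the channels are the directed edges. The sender $s_e$ is the tail, and $S_e$ is its component after the link is deleted.

Let $M_e^t$ be the string on $e$ at step $t$, and put $d(e',e)=d(s_{e'},s_e)$. If $S_{e'}\subsetneq S_e$ or $S_{e'}\cap S_e=\emptyset$, then $s_e\notin S_{e'}$, so $d(e',e)\ge1$. Information leaves $S_e$ only through $e$, so induction on $t$ gives the following property.

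**Causality.** *For $j\notin S_e$, everything that $j$ knows at step $t$ is a function of the seed, the data $\theta_{S_e^c}$, and the strings $M_e^{\le t-d(s_e,j)}$.*

## IV. From Protocols to a Linear Program

### A. The Characterization

Associate with each channel two nondecreasing sequences $k_e(t)$ and $p_e(t)$ that vanish for $t\le0$. They represent the number of delivered bits per entry of the gradient at $z^*$, and of the Hessian, of $\sum_{i\in S_e}f_i$. Impose, for $t\le T$,
$$n\,\Delta k_e(t)+m\,\Delta p_e(t)\le c_e(t)\qquad(t\ge1),\tag{3a}$$
$$k_e(t)\le k_{e'}(t-d(e',e))\qquad\text{if }S_{e'}\subsetneq S_e,\tag{3b}$$
$$p_e(t)\le p_{e'}(t-d(e',e))\qquad\text{if }S_{e'}\subsetneq S_e,\tag{3c}$$
$$k_e(t)\le k_{e'}(t-d(e',e))+p_e(t)\qquad\text{if }S_{e'}\cap S_e=\emptyset.\tag{3d}$$
Constraint (3a) is the bandwidth limit. Constraints (3b) and (3c) say that digits cannot be relayed before they arrive. Constraint (3d) says that a sender's gradient precision can exceed its own knowledge of $z^*$ only by the Hessian precision it has delivered. Define the value of the linear program
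$$V(T)=\max_{(k,p)\text{ satisfying (3)}}\ \ \min_{e,\ j\notin S_e}k_e\big(T-d(s_e,j)\big).\tag{4}$$

**Theorem 1 (Optimal Precision).** *In both P1 and P2, for all latencies, budgets and $T\ge1$,*
$$V(T)-CT\big(\gamma+\ell\log(T+1)\big)\ \le\ \log\frac1{\varepsilon^*(T)}\ \le\ V(T)+CT\gamma.\tag{5}$$
*The left inequality is achieved by the deterministic Algorithm 1.*

**Proof.** See Section V-B. ∎

**Remark 1 (Range of Sharpness).** The value $V(T)$ scales linearly with the budgets, while the error terms do not depend on them. If all budgets are multiplied by $\sigma\to\infty$, then $\sigma^{-1}\log(1/\varepsilon^*(T))\to V(T)$. In general, (5) is sharp when the precision gained per step is large compared with $\gamma+\ell\log(T+1)$. It does not resolve slow linear rates governed by $\kappa$.

### B. Converse Analysis

A general protocol need not send anything resembling a gradient or a Hessian, so the main difficulty is to justify (3d). We use two entropy inequalities.

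**Lemma 1 (Determinant Inequality).** *Let $A,A'$ be independent symmetric matrices with the same bounded density of bounded support. Then*
$$\mathbb E\log|\det(A-A')|\ge\frac nm\,h(A)-Cn\log(2n).$$

**Proof.** See Appendix A. ∎

For $n=1$, this is a form of the logarithmic Hardy–Littlewood–Sobolev inequality [15]. The coefficient $n/m$ is what makes (5) exact.

**Lemma 2 (Comparison of Uncertainties).** *Let $F=(A,a)$ and $G=(B,b)$ be independent pairs, each consisting of a symmetric matrix and a vector, with bounded densities of bounded support. Suppose that $I\preceq A+B\preceq N\kappa I$, and put $X=(A+B)^{-1}(a+b)$. Then*
$$h(X\mid G)\ge h(X\mid F)+\frac nm\,h(A\mid X,G)-Cn\gamma.$$

**Proof.** See Appendix B. ∎

**Lemma 3 (Every Protocol Is Nearly Feasible).** *Suppose that a protocol has error $\varepsilon$ at step $T$. Then there are nondecreasing sequences $K_e,P_e$, vanishing for $t\le0$, that satisfy (3a) and (3c), and satisfy (3b) and (3d) with $C\gamma$ added on the right. Moreover,*
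$$K_e(T-d(s_e,j))\ge\log(1/\varepsilon)-C\gamma\qquad\text{for all }j\notin S_e.$$

**Proof.** See Appendix C. ∎

## V. Pipelined C-ALADIN

### A. Algorithm Development

Put $A_e=\sum_{i\in S_e}A_i$ and $g_e=\sum_{i\in S_e}\nabla f_i$. Each channel maintains an affine model $\hat g_e^t$ of $g_e$, with slope $B_e^t$.

The channels received by $s_e$ form two groups. In P1, $\mathcal U(e)$ is empty and $\mathcal O(e)$ contains all other channels. In P2, $\mathcal O(e)$ contains the reverse of $e$, and $\mathcal U(e)$ contains the other edges into $s_e$. In both cases, the source sets of $\mathcal U(e)$ partition $S_e\setminus\{s_e\}$, and those of $\mathcal O(e)$ partition $S_e^c$.

Number the matrix entries $a=0,\dots,m-1$, and define the public constants
$$\beta_{e,a}(t)=\lfloor p_e(t)+a/m\rfloor,\qquad w_e(t)=w_e(t-1)+\sum_{e'\in\mathcal U(e)}w_{e'}(t-1),$$
$$\omega_t=2nN^2\kappa(t+1)^\ell,\qquad R_t=25\sqrt n\,N^2\omega_tR_{t-1}.$$
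Here $w_e(0)=N\kappa$ and $R_0=3N\kappa$. Values at negative times equal those at time $0$.

---

**Algorithm 1: Pipelined C-ALADIN**

**Input.** A feasible point $(k,p)$ of (3).

**Initialization.** For $t\le0$, set $\hat A_e^t=0$, $B_e^t=I$ and $\hat g_e^t(\xi)=\xi$.

**Iteration.** At step $t$, the sender $s$ of each channel $e$ does the following.

1. *Hessian digits.* Form $A_s+\sum_{e'\in\mathcal U(e)}\hat A_{e'}^{t-d(e',e)}$. Send entry $a$ with $\Delta\beta_{e,a}(t)$ bits, using the interval with center $(\hat A_e^{t-1})_a$ and radius $w_e(t-1)2^{-\beta_{e,a}(t-1)}$. Call the result $\hat A_e^t$. Let $B_e^t$ be its Frobenius projection onto $\{B:I\preceq B\preceq N\kappa I\}$.

2. *Local problem.* Solve $\varphi(x)+\psi(x)=0$, where
$$\varphi=\nabla f_s+\sum_{e'\in\mathcal U(e)}\hat g_{e'}^{t-d(e',e)},\qquad\psi=\sum_{e'\in\mathcal O(e)}\hat g_{e'}^{t-d(e',e)}.$$

3. *Consensus QP.* Solve $\hat g_e^{t-1}(y)+\psi(y)=0$.

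4. *Gradient digits.* Put $v=\varphi(x)-\hat g_e^{t-1}(y)-B_e^t(x-y)$. Send each coordinate with $\lfloor\Delta k_e(t)\rfloor$ bits, using center $0$ and radius $10N^2\omega_tR_{t-1}2^{-k_e(t-1)}$. With the result $\hat v$, set
$$\hat g_e^t(\xi)=\hat g_e^{t-1}(y)+B_e^t(\xi-y)+\hat v.$$

**Output.** Agent $j$ returns the zero of $\nabla f_j$ plus the latest models on the channels it receives.

---

Steps 2 and 3 correspond to the two phases of C-ALADIN, applied to the most recent models available. Passing quadratic models is familiar from min-sum algorithms [16], and shrinking quantizer ranges from [17].

Receivers need $y$, but not $x$, to reconstruct the model. In P2, $\psi$ is the receiver's own earlier model. In P1, the triangle inequality ensures that the strings defining $\psi$ arrive no later than $M_e^t$. By induction on $t$, every receiver can therefore compute $y$ and $\hat g_e^t$.

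### B. Convergence Analysis

**Lemma 4 (Model Accuracy).** *Algorithm 1 respects the budgets, and for all $e$ and $t\le T$,*
$$\|B_e^t-A_e\|\le\omega_t2^{-p_e(t)},\qquad\|\hat g_e^t(z^*)-g_e(z^*)\|\le R_t2^{-k_e(t)}.\tag{6}$$

**Proof.** See Appendix D. ∎

**Proof of Theorem 1.** Run Algorithm 1 with an optimal point of (4). The map whose zero agent $j$ returns has slope at least $I$. By (6), its value at $z^*$ has norm at most $NR_T2^{-V(T)}$. Since $\log(NR_T)\le CT(\gamma+\ell\log(T+1))$, the left inequality follows.

Conversely, take $K,P$ and the constant $C$ from Lemma 3. For $t\ge0$, put
$$p_e(t)=P_e(t),\qquad k_e(t)=\max_{0\le t'\le t}\big(K_e(t')-C\gamma t'\big).$$
Then $0\le\Delta k_e\le\Delta K_e$, so (3a) holds. Each delay in (3b) and (3d) is at least one, so the subtracted term absorbs the slack $C\gamma$. Thus $(k,p)$ is feasible, and $V(T)\ge\log(1/\varepsilon)-C\gamma(T+1)$. ∎

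## VI. Explicit Latency–Bandwidth Laws

### A. Equal Budgets

**Theorem 2 (Optimal Convergence Curve).** *In P1 or P2, suppose that every budget equals $c$ and that $\lambda=D$. With $\alpha=(n+1)/(n+3)$,*
$$V(T)=\frac{2c}{n(n+3)}\sum_{r\ge1}\alpha^{r-1}(T-rD)_+.$$
*If $D$ divides $T$, this equals $\frac cn\big[T-\frac{(n+3)D}2(1-\alpha^{T/D})\big]$. One schedule $(k,p)$ is optimal for all $T$ simultaneously.*

**Proof.** See Appendix E. ∎

**Remark 2 (Dividing the Bandwidth).** In its $r$-th block of $D$ active steps, each channel spends the fraction $\alpha^r$ of its bits on the Hessian. For $D\ll T\ll nD$, the value is about $cT^2/(n^2D)$, which corresponds to superlinear convergence. For $T\gg nD$, it approaches $\frac cn\big(T-\frac{n+3}2D\big)$.

### B. Unequal Budgets

Let the budgets be constants $c_e>0$. A *chain* is a sequence of channels in which consecutive source sets are disjoint. Define
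$$\chi=\max_{\text{closed chains }e_0,\dots,e_q=e_0}\ \frac{\sum_{l=1}^qd(e_{l-1},e_l)}{\sum_{l=1}^qc_{e_l}}.$$

**Theorem 3 (Square-Root Law).** *In P1 or P2 with constant positive budgets,*
$$V(T)=\Big(1+O\Big(\frac1T+\frac Tn\Big)\Big)\frac{T^2}{n(n+1)\chi}.$$
*The implied constant depends only on the graph, its latencies and the ratios of the budgets. Fix these data, and let $T\to\infty$ and $T/n\to0$. If the budgets are large enough that $T/(n^2\chi)\gg\gamma+\ell\log(T+1)$, then*
$$T=(1+o(1))\sqrt{n(n+1)\,\chi\,\log(1/\varepsilon^*(T))}.$$

**Proof.** See Appendix F. ∎

### C. Charged Forwarding

**Theorem 4 (All Transmissions Counted).** *On any strongly connected digraph, suppose that each agent sends one string of $c\ge1$ bits per step to its out-neighbors, with no automatic forwarding. There is an absolute constant $C_0$ such that, if $L=\log(1/\varepsilon)\ge C_0n\gamma$, the least number of steps needed for error $\varepsilon$ is*
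$$\Theta\Big(D+\frac{nL}c+n\sqrt{\frac{DL}c}\Big),$$
*with absolute implied constants.*

**Proof.** See Appendix G. ∎

## VII. Examples

Both examples use P1 in the regime of Theorem 3.

**Direction.** With equal budgets, $\chi=\lambda/c$. Take the path $1\to2\to\dots\to N$, add every backward edge, and use unit latencies. Then $D=N-1$. In a cyclic sequence of agents, each maximal ascending run has total distance at most $N-1$ and is followed by a descent of distance one. The cycle $1,N,1$ is therefore extremal, and $\lambda=N/2$. On digraphs, the sharp constant is thus set by $\lambda$, which can be about half the diameter.

**The cost of waiting.** Take two agents at distance one with budget $c$, and a third at distance $D\ge2$ from both with budget $Dc$. All latencies are symmetric. The simple cycles have ratios
$$\frac1c,\qquad\frac{2D}{(D+1)c},\qquad\frac{2D+1}{(D+2)c},$$
so $\chi<2/c$. Now suppose that strings are used only after $D$ steps, when they are certain to have reached everyone. This replaces all distances by $D$ and gives $\chi=D/c$. Every protocol that waits in this way is asymptotically slower than Algorithm 1 by a factor greater than $\sqrt{D/2}$.

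## VIII. Conclusion

In models P1 and P2, the high-precision limit for the consensus QP is a linear program with two quantities per channel and step: gradient precision and Hessian precision. Every protocol obeys this program, and pipelined C-ALADIN attains it, up to terms independent of the bandwidths.

The converse also applies to every class of costs containing these quadratics, but achievability is proved only for quadratics. We have not determined exact constants for general digraphs with link budgets, where even computing a sum leads to difficult network coding problems [18].

## Appendix A: Proof of Lemma 1

We use complex interpolation, with natural logarithms throughout this appendix. Let $\rho$ be the density and put $\nu=m/n$. For $\eta>0$ and a symmetric matrix $Y$ with eigenvalues $y_j$, let $\Lambda(Y)=\sum_j\operatorname{Log}(\eta+\mathrm iy_j)$. Define
$$\Phi(z)=\iint\rho(A)^{1-z/2}\rho(A')^{1-z/2}\exp\big(-\nu z\Lambda(A-A')\big)\,dA\,dA'.$$
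This function is analytic for $\operatorname{Re}z<2$ and grows at most exponentially in the strip $0\le\operatorname{Re}z\le1$. It satisfies
$$\Phi(0)=1,\qquad\operatorname{Re}\Phi'(0)=h(A)-\nu\,\mathbb E\operatorname{Re}\Lambda(A-A').$$

*Left boundary.* The variable $\operatorname{Im}\Lambda(A-A')$ has a symmetric law and modulus at most $\pi n/2$. Hence
$$|\Phi(\mathrm it)|\le\cosh(\pi mt/2).$$

*Right boundary.* For $\operatorname{Re}s>(n-1)/2$, the matrix gamma integral [19, Sec. 2.1] states that
$$\exp(-s\Lambda(Y))=\frac1{\Gamma_n(s)}\int_{\Xi\succ0}\exp\big(-\operatorname{tr}((\eta I+\mathrm iY)\Xi)\big)(\det\Xi)^{s-\nu}\,d\Xi,$$
where $\Gamma_n(s)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(s-j/2)$.

Take $s=\nu(1+\mathrm it)$, so that $|(\det\Xi)^{s-\nu}|=1$. The function $u=\rho^{(1-\mathrm it)/2}$ has unit $L^2$ norm. With $\hat u(\Xi)=\int u(A)\exp(-\mathrm i\operatorname{tr}A\Xi)\,dA$, Fubini, Cauchy–Schwarz and Plancherel give
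$$|\Phi(1+\mathrm it)|\le\frac{\int|\hat u(\Xi)\hat u(-\Xi)|\,d\Xi}{|\Gamma_n(s)|}\le\frac{(2\pi)^m}{|\Gamma_n(s)|}.$$
For $x\ge1$, we have $|\Gamma(x+\mathrm iy)|\ge\Gamma(x)/\sqrt{\cosh\pi y}$ and $\Gamma(x)\ge1/2$. Therefore $\ln|\Phi(1+\mathrm it)|\le Cm(1+|t|)$.

*Interpolation.* For a function of this growth and $0<x<1$, Hirschman's lemma [20, Ch. V, Sec. 4] gives
$$\ln|\Phi(x)|\le\frac{\sin\pi x}2\int_{\mathbb R}\Big[\frac{\ln|\Phi(\mathrm it)|}{\cosh\pi t-\cos\pi x}+\frac{\ln|\Phi(1+\mathrm it)|}{\cosh\pi t+\cos\pi x}\Big]dt.$$
Insert the boundary bounds, divide by $x$, and let $x\downarrow0$. Since $\ln\cosh y\le\min(y^2,|y|)$,
$$\operatorname{Re}\Phi'(0)\le C\int_{\mathbb R}\frac{\min(m^2t^2,m|t|)}{\cosh\pi t-1}\,dt+Cm\le Cm\ln(2m).$$
Divide by $\nu$ and let $\eta\downarrow0$. Then $\operatorname{Re}\Lambda(A-A')$ decreases to $\ln|\det(A-A')|$, and monotone convergence proves the lemma. ∎

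## Appendix B: Proof of Lemma 2

Put $Y=AX-a=b-BX$ and $Z=(X,Y)$. The change of variables $(Z,A,B)\mapsto(F,G)$ has Jacobian $\det(A+B)$. Thus $(Z,A,B)$ has a bounded density of bounded support, and its marginal entropies are finite.

The maps $(Z,A)\mapsto(F,X)$ and $(Z,B)\mapsto(G,X)$ preserve volume. Hence
$$h(F)=h(Z)+h(A\mid Z)-h(X\mid F),\qquad h(G)=h(Z)+h(B\mid Z)-h(X\mid G).\tag{7}$$
Independence and subadditivity give
$$h(F)+h(G)\le h(Z)+h(A\mid Z)+h(B\mid Z)+\mathbb E\log\det(A+B).$$
Substituting (7),
$$h(Z)\le h(X\mid F)+h(X\mid G)+n\log(N\kappa).\tag{8}$$

For a bound in the other direction, we pass a second plane through $Z$, in the spirit of Córdoba's $L^2$ argument [21]. Let $A'$ be a conditionally independent copy of $A$ given $Z$, and put $F'=(A',A'X-Y)$. Then $F'$ has the law of $F$. Applying Lemma 1 conditionally on $Z$ gives
$$\mathbb E\log|\det(A-A')|\ge\frac nm\,h(A\mid Z)-Cn\log(2n).\tag{9}$$
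The map $(Z,A,A')\mapsto(F,F')$ is injective outside a null set and has Jacobian $|\det(A-A')|$. Therefore
$$h(Z)+2h(A\mid Z)+\mathbb E\log|\det(A-A')|=h(F,F')\le2h(F).$$
By (7), this is
$$h(Z)\ge2h(X\mid F)+\mathbb E\log|\det(A-A')|.\tag{10}$$
Finally, $h(A\mid Z)\ge h(A\mid X,G)$, because $Z$ is a function of $(X,G)$. Combining this with (8)–(10) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Draw all $A_i$ and $a_i$ independently and uniformly from the sets in Assumption 1. Write $X=z^*$, and let $\theta_{-i}$ be the data of all agents except $i$. All entropies are conditioned on the seed. For $i\in S_e$, define
$$u_e(t)=h(X\mid\theta_{S_e^c},M_e^{\le t}),\qquad J_{e,i}(t)=\mathsf H(M_e^{\le t}\mid X,\theta_{-i}).$$
Set
$$K_e(t)=\frac{u_e(0)-u_e(t)}n,\qquad P_e(t)=\frac1m\min_{i\in S_e}J_{e,i}(t).$$
Both sequences are nondecreasing and vanish for $t\le0$.

*Initial entropies.* Let $\Omega_n\ge n\log(2/\sqrt n)$ be the logarithm of the volume of the unit ball. The vector $X$ lies in that ball. Given all data except $a_i$, it is an affine image of $a_i$ with determinant at least $(N\kappa)^{-n}$. Hence, for $i\in S_e$,
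$$\Omega_n-n\log(N\kappa)\le h(X\mid A_i,\theta_{-i})\le u_e(0)\le\Omega_n.\tag{11}$$
The range of $A_i$ contains a cube of side $(\kappa-1)/n$. Consequently,
$$h(A_i\mid X,\theta_{-i})=h(A_i)+h(X\mid A_i,\theta_{-i})-h(X\mid\theta_{-i})\ge-Cm\gamma.\tag{12}$$

*Constraint (3a).* The chain rule gives
$$n\,\Delta K_e(t)=\mathsf I(X;M_e^t\mid\theta_{S_e^c},M_e^{<t}).$$
Removing conditioning gives, for every $i\in S_e$,
$$\Delta J_{e,i}(t)\le\mathsf H(M_e^t\mid X,\theta_{S_e^c},M_e^{<t}).$$
The two right sides sum to at most $c_e(t)$. The increment of a minimum is at most the largest individual increment, so (3a) follows.

*Constraints (3b) and (3c).* Let $S_{e'}\subsetneq S_e$ and $d=d(e',e)$. By causality, $(\theta_{S_e^c},M_e^{\le t})$ is a function of $(\theta_{S_{e'}^c},M_{e'}^{\le t-d})$. Thus $u_e(t)\ge u_{e'}(t-d)$, and $J_{e,i}(t)\le J_{e',i}(t-d)$ for $i\in S_{e'}$. Together with (11), this proves both claims.

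*Constraint (3d).* Let $S_e\cap S_{e'}=\emptyset$, let $d=d(e',e)$, and fix $i\in S_e$. Let $W$ consist of the seed and the data outside $S_{e'}\cup\{i\}$. Put
$$\Pi=(M_e^{\le t},M_{e'}^{\le t-d}).$$

Fix $W$. By causality, each string of $e$ in $\Pi$ is a function of $\theta_i$ and earlier strings of $e'$ in $\Pi$. Likewise, each string of $e'$ in $\Pi$ is a function of $\theta_{S_{e'}}$ and earlier strings of $e$ in $\Pi$. By induction on time, each event $\{\Pi=\pi\}$ is a product set in $(\theta_i,\theta_{S_{e'}})$. This is the rectangle property of [22], with delays.

Given $(W,\Pi)$, these two variables are therefore independent and, almost surely, uniform on sets of positive measure. Apply Lemma 2 conditionally to
$$F=(A,a)=\sum_{l\notin S_{e'}}\theta_l,\qquad G=\sum_{l\in S_{e'}}\theta_l,$$
and average over $(W,\Pi)$.

By conditional independence, the law of $(X,A)$ given $\theta_{S_{e'}}$ depends only on $G$. Also, $\Pi$ is determined by $(\theta_{-i},M_e^{\le t})$, and it is determined by $(\theta_{S_{e'}^c},M_{e'}^{\le t-d})$. The three terms of Lemma 2 thus satisfy
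$$h(X\mid G,W,\Pi)=h(X\mid\theta_{-i},M_e^{\le t})\le u_e(t),$$
$$h(X\mid F,W,\Pi)=u_{e'}(t-d),$$
$$h(A\mid X,G,W,\Pi)=h(A_i\mid X,\theta_{-i},M_e^{\le t})\ge-Cm\gamma-J_{e,i}(t).$$
The last line uses (12). We obtain
$$u_e(t)\ge u_{e'}(t-d)-\frac nmJ_{e,i}(t)-Cn\gamma.$$
Choosing the minimizing $i$ and using (11) gives (3d) with slack $C\gamma$.

*Final precision.* For $j\notin S_e$, causality and the Gaussian maximum entropy bound give
$$u_e(T-d(s_e,j))\le h(X-\hat z_j)\le\frac n2\log\frac{2\pi\mathrm e\,\varepsilon^2}n\le\Omega_n-n\log\frac1\varepsilon+Cn.$$
The last claim now follows from (11). ∎

## Appendix D: Proof of Lemma 4

*Budgets.* Hermite's identity gives $\sum_a\beta_{e,a}(t)=\lfloor mp_e(t)\rfloor$. The number of bits sent at step $t$ is thus an integer smaller than $m\Delta p_e(t)+1+n\Delta k_e(t)$. By (3a), it is at most $c_e(t)$.

*Hessians.* We show by induction on $t$ that
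$$|(\hat A_e^t-A_e)_a|\le w_e(t)2^{-\beta_{e,a}(t)}.$$
This holds for $t\le0$. At step $t$, the true entry lies in the quantizer interval by the induction hypothesis. By (3c), the quantizer input has error at most $\sum_{e'\in\mathcal U(e)}w_{e'}(t-1)2^{-\beta_{e,a}(t)}$. Inequality (1) completes the induction.

Let $\ell_e\le\ell$ be the height of $S_e$, rooted at $s_e$. Induction on $\ell_e$ gives $w_e(t)\le N\kappa|S_e|(t+1)^{\ell_e}$ for $t\ge0$. The Frobenius error of $\hat A_e^t$ is therefore at most $\omega_t2^{-p_e(t)}$, and projection does not increase it.

*Gradients.* For $t\le0$, the error in (6) is at most $1+N(\kappa+1)\le R_0$. At step $t\ge1$, write $k,p$ for the current precisions of $e$, and $k^-,p^-$ for the previous ones. Put $R=R_{t-1}$, $\omega=\omega_t$, and
$$k^\circ=\min_{e'\in\mathcal O(e)}k_{e'}(t-d(e',e)).$$
By (3d) and monotonicity, $k^\circ\ge k-p$ and $k^\circ\ge k^--p^-$.

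Let $\varphi'$ be the slope of $\varphi$. The induction hypothesis, (3b), (3c) and $\sum_i\nabla f_i(z^*)=0$ give
$$\|\varphi(z^*)-g_e(z^*)\|\le NR2^{-k},\qquad\|\psi(z^*)+g_e(z^*)\|\le NR2^{-k^\circ},$$
$$\|\varphi'-B_e^t\|\le2N\omega2^{-p},\qquad\|B_e^t-B_e^{t-1}\|\le2\omega2^{-p^-}.$$
The equations in Steps 2 and 3 have slopes at least $I$. Hence
$$\|x-z^*\|\le NR(2^{-k}+2^{-k^\circ})\le2NR\,2^{p-k},$$
$$\|y-z^*\|\le NR(2^{-k^-}+2^{-k^\circ})\le2NR\,2^{p^--k^-}.$$
Expanding the definition of $v$ gives
$$v=\varphi(z^*)-\hat g_e^{t-1}(z^*)+(\varphi'-B_e^t)(x-z^*)+(B_e^t-B_e^{t-1})(y-z^*).$$
Thus $\|v\|\le10N^2\omega R2^{-k^-}$, so $v$ lies within the quantizer range. By (1), $\|\hat v-v\|\le20\sqrt nN^2\omega R2^{-k}$. Finally,
$$\hat g_e^t(z^*)-g_e(z^*)=(\hat v-v)+\varphi(z^*)-g_e(z^*)+(\varphi'-B_e^t)(x-z^*).$$
Its norm is at most $25\sqrt nN^2\omega R2^{-k}=R_t2^{-k}$. ∎

## Appendix E: Proof of Theorem 2

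Note that $\alpha=m/(m+n)$. Define
$$k^*(t)=\frac c{m+n}\sum_{r\ge0}\alpha^r(t-rD)_+,\qquad p^*(t)=k^*(t)-k^*(t-D).$$
Then $nk^*(t)+mp^*(t)=ct_+$. The function $k^*$ is nondecreasing and convex, so $p^*$ is nondecreasing. We show that $V(T)=k^*(T-D)$.

*Upper bound.* Since $\lambda=D$, there is a cycle of agents whose consecutive distances all equal $D$. In P2 these agents are leaves. In either model, each is the sender of a channel with a singleton source set. For consecutive channels $e',e$ of this cycle, (3a) and (3d) give
$$(m+n)k_e(t)\le ct_++m\,k_{e'}(t-D).$$
By induction, $k_e\le k^*$ on the cycle. Hence $V(T)\le k^*(T-D)$.

*Lower bound.* Put $o_e=\max_{i\in S_e}d(i,s_e)$, and set
$$k_e(t)=k^*(t-o_e),\qquad p_e(t)=p^*(t-o_e).$$
Constraint (3a) holds by construction. For nested source sets, $o_e\ge o_{e'}+d(e',e)$, which gives (3b) and (3c).

For every channel $e'$ and $j\notin S_{e'}$, we have $o_{e'}+d(s_{e'},j)\le D$. The objective is therefore at least $k^*(T-D)$. For disjoint source sets, the same inequality gives
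$$k_e(t)-p_e(t)=k^*(t-o_e-D)\le k_{e'}(t-d(e',e)),$$
which is (3d). This schedule does not depend on $T$. Summing the geometric series gives the second formula. ∎

## Appendix F: Proof of Theorem 3

*Upper bound.* Take a closed chain attaining $\chi$, with total latency $\tau$ and hence total budget $\tau/\chi$. By (3a), $p_e(t)\le c_et_+/m$. Applying (3d) around the chain gives
$$k_{e_0}(t)\le k_{e_0}(t-\tau)+\frac{\tau t_+}{m\chi}.$$
Summing yields $V(T)\le(T^2+2\tau T)/(2m\chi)$.

*Lower bound.* Put $\tilde c_e=\min\{c_{e''}:S_{e''}\subseteq S_e\}$, and define
$$o_e=\max\Big\{\sum_{l=1}^q\big(d(e_{l-1},e_l)-\chi c_{e_l}\big)+d(e_q,e)\Big\}.$$
The maximum is over chains $e_0,\dots,e_q$ with $q\ge0$ and $S_{e_q}\subseteq S_e$. Closed chains have nonpositive weight, so $0\le o_e<\infty$. These numbers do not change when all budgets are rescaled.

If $S_{e_q}\subseteq S_{e'}$ and $s_e\notin S_{e'}$, then $d(e_q,e)=d(e_q,e')+d(e',e)$. Reusing a chain that attains $o_{e'}$ therefore gives
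$$o_e\ge o_{e'}+d(e',e)\qquad\text{if }S_{e'}\subsetneq S_e.\tag{13}$$
For disjoint source sets, append to that chain a channel $e''$ attaining $\tilde c_e$. The triangle inequality gives
$$o_e\ge o_{e'}+d(e',e)-\chi\tilde c_e\qquad\text{if }S_{e'}\cap S_e=\emptyset.\tag{14}$$

Let $\eta=nT/(m\chi\min_ec_e)=O(T/n)$. If $\eta\ge1$, the claimed lower bound follows from $V(T)\ge0$. Otherwise, set
$$Q(u)=\frac{(1-\eta)u_+^2}{2m\chi},\qquad k_e(t)=Q(t-o_e),\qquad p_e(t)=\chi\tilde c_e\,Q'(t-o_e).$$
For $t\le T$, we have $n\Delta k_e\le\eta c_e$ and $m\Delta p_e\le(1-\eta)c_e$, which proves (3a). Constraints (3b) and (3c) follow from (13) and $\tilde c_e\le\tilde c_{e'}$. By (14) and convexity,
$$k_{e'}(t-d(e',e))\ge Q(t-o_e-\chi\tilde c_e)\ge k_e(t)-p_e(t),$$
which proves (3d).

Thus $V(T)\ge Q(T-D-\max_eo_e)$. Since $2m=n(n+1)$, the first claim follows. The second follows from Theorem 1. ∎

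## Appendix G: Proof of Theorem 4

*Lower bound.* Any protocol in this model can be run in P1, so Lemma 3 applies. Take $i,j$ with $d(i,j)=D$. For large $C_0$, we have $K_i(T-D)\ge L/2$. Hence $T>D$ and $T\ge nL/(2c)$.

Alternating (3d) between $i$ and $j$, with $P_i,P_j\le cT/m$, gives
$$\frac L2\le\frac{2T}D\Big(\frac{2cT}m+2C\gamma\Big).$$
If $T\le nD$, the term containing $\gamma$ is at most $L/4$ for large $C_0$, so $T^2\ge mDL/(16c)$. If $T>nD$, then $T^2\ge nD\cdot nL/(2c)$. In both cases $T=\Omega(n\sqrt{DL/c})$.

*Upper bound.* We use iterative refinement with modular sums; compare [6], [23]. Put
$$r=\min\big\{n,\lceil n\sqrt{L/(cD)}\rceil\big\},\qquad b=\lceil L/r\rceil\ge\gamma.$$
Fix a root and shortest-path trees into and out of it. By adding the least significant bits first, the network delivers $q$ sums modulo $2^w$ to the root in $O(D+qw/c)$ steps. Broadcasting $qw$ bits takes the same time.

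First, round the entries of each $A_i$ to multiples of $2^{-b-2}/(nN)$ and sum them using $O(b)$-bit words. The root obtains $B\succeq I$ with $\|B-\sum_iA_i\|\le2^{-b-2}$.

Start from $z^0=0$, and suppose that all agents know $z^l$ with $\|z^l-z^*\|\le2^{-lb}$. Each agent rounds $\nabla f_i(z^l)$ to multiples of $2^{-(l+1)b-2}/(N\sqrt n)$. In these units, the coordinates of the sum $\hat g$ are integers of magnitude at most $2^{O(b)}$. The root therefore recovers them from residues of $O(b)$ bits.

The root rounds $-B^{-1}\hat g$ to the same grid and broadcasts it as $z^{l+1}-z^l$, again with $O(b)$ bits per coordinate. The Hessian error, the gradient error and the final rounding each contribute at most $\frac142^{-(l+1)b}$. Thus $\|z^{l+1}-z^*\|\le2^{-(l+1)b}$.

After $r$ iterations the error is at most $\varepsilon$, and the elapsed time is
$$O\Big(rD+\frac{n^2L}{rc}+\frac{nL}c\Big)=O\Big(D+\frac{nL}c+n\sqrt{\frac{DL}c}\Big).\qquad∎$$
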